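\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\ep}{\epsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Var}{\mathop{\rm Var}}

\begin{document}
\centerline{\bf Kernel Estimation of a Linear Multiplier under Stochastic Volatility:}
\centerline{\bf A Short Proof by the Adjoint Equation}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} For the small noise model
$$dX_t=\theta(t)X_t\,dt+\ep\,\sigma(t,X_t,Y_t)\,dW_t,$$
we give a short proof of the theorems of Prakasa Rao (2024a) on the consistency, the rate of convergence and the limit law of the kernel estimator of the drift. One integration by parts writes the estimator as a non-random number plus a single It\^o integral. The three theorems are read off from this identity, without Gronwall's lemma or a maximal inequality. Some errors in the original statements are corrected.
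\vsp
\NI{\bf Keywords:} Adjoint equation; Kernel estimator; Linear multiplier; Small noise; Stochastic volatility.
\vsp
\NI{\bf Mathematics Subject Classification:} Primary 62G05.

\section{Introduction}
Suppose that one path of the process
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\ep\,\sigma(t,X_t,Y_t)\,dW_t,\quad X_0=x_0,\quad 0\le t\le T,
\end{equation}
is observed and that the function $\theta$ is unknown. Here $0<\ep\le1$, $W$ is a Brownian motion with filtration $(\mathcal F_t)$, and $Y$ is a continuous adapted process which does not depend on $\ep$. Put
$$x_t=x_0\exp\Big(\int_0^t\theta(s)\,ds\Big),\qquad J(t)=\theta(t)x_t,\qquad \sigma_t=\sigma(t,X_t,Y_t).$$
The problem is to estimate the limiting drift $J$ as $\ep\to0$.

Kutoyants (1994) treated the case $\sigma\equiv1$ by the kernel method. Khlifa et al.\ (2018) studied equations with the general volatility in \eqref{sde} and a parametric drift. Prakasa Rao (2024a) extended the method of Kutoyants to \eqref{sde}, and his main results, Theorems 2.1--2.3, are the subject of this note. His proof bounds $X-x$ pathwise by Gronwall's lemma. It passes to second moments by Doob's inequality and a quoted bound for $E\sup_tX_t^2$. It then splits the error into three terms and estimates each of them, once for the risk and again for the limit law. The same scheme, with Gronwall's lemma and three terms, is followed in Prakasa Rao (2024b, 2024c, 2026) for related models. We know of no other proof for \eqref{sde}.

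Since the drift is linear, the comparison of $X$ with $x$ can be replaced by an identity, Lemma 1.1(a) below. It gives the bias and the variance of the estimator exactly. The ingredients are classical. Representing the error of a linear estimate through a backward equation is the duality device of linear filtering (Kalman and Bucy (1961), Lindquist (1972)). The moment bound in Lemma 1.1(b) is the usual Lyapunov function argument (Khasminskii (2012)). The bias is expanded by Taylor's formula, as in the earlier proofs. Our contribution is to base the whole argument on the identity.

The functions $\theta$ and $\sigma$ are Borel, and the following conditions are in force throughout.
\vsp
\NI$(A_1)$ $|\theta(t)|\le L$ on $[0,T]$.

\NI$(C1)$ $\sigma^2(t,x,y)\le K^2(1+x^2)$ for all $t,x,y$.

\NI$(C2)$ For each $N$ there is $K_N$ such that $|\sigma(t,x_1,y)-\sigma(t,x_2,y)|\le K_N|x_1-x_2|$ for all $t$ whenever $|x_1|,|x_2|,|y|\le N$.
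\vsp
These conditions follow from those of Prakasa Rao (2024a). Under them \eqref{sde} has a unique strong solution (Khlifa et al.\ (2018)); this fact serves only to define the model. We write $\|\cdot\|$ for the norm of $L^2(P)$. Constants $C$, and those implied by $O(\cdot)$, do not depend on $\ep$, on the time variables, or on the choice of $\theta$ in the class considered.
\vsp
\NI{\bf Lemma 1.1:} {\it For a bounded non-random Borel function $g$ on $[0,T]$, let
$$p(s)=\int_s^Tg(r)\theta(r)\exp\Big(\int_s^r\theta(v)\,dv\Big)dr,\quad\mbox{so that}\quad |p(s)|\le Le^{LT}\int_0^T|g(r)|\,dr.$$
(a) With probability one,
\begin{equation}\label{id}
\int_0^Tg\,dX=\int_0^TgJ\,ds+\ep\int_0^T(g+p)\,\sigma_s\,dW_s.
\end{equation}
(b) We have $E\sigma_t^2\le C$ and, with $C$ independent of $g$,}
\begin{equation}\label{mv}
E\int_0^Tg\,dX=\int_0^TgJ\,ds,\qquad \Var\int_0^Tg\,dX\le C\ep^2\int_0^Tg^2\,ds.
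\end{equation}

\NI{\bf Proof of (a):} The function $p$ is absolutely continuous and solves the adjoint equation $p'=-\theta(g+p)$ almost everywhere. The drift terms therefore cancel in the product rule:
$$g\,dX+d(pX)=(g+p)\,dX-\theta(g+p)X\,ds=\ep(g+p)\,\sigma_s\,dW_s.$$
Integrate over $[0,T]$, and use $p(T)=0$ and $p(0)x_0=\int_0^TgJ\,ds$.
\vsp
\NI{\bf Proof of (b):} Let $c=2L+K^2$. The drift $2\theta(t)X_t^2+\ep^2\sigma_t^2$ of $X_t^2$ is at most $c(1+X_t^2)$. By It\^o's formula,
$$e^{-ct}(1+X_t^2)\le1+x_0^2+M_t$$
for a local martingale $M$ with $M_0=0$. The right side is a nonnegative local martingale, so its mean is at most $1+x_0^2$. Hence $E\sigma_t^2\le K^2e^{cT}(1+x_0^2)$. The last term of \eqref{id} thus has mean zero and variance $\ep^2\int_0^T(g+p)^2E\sigma_s^2\,ds$. Finally, $p^2\le C\int_0^Tg^2\,ds$ by the Cauchy--Schwarz inequality. \hfill$\Box$
\vsp
When $g$ is the indicator of $[0,t]$, we have $\int_0^TgJ\,ds=x_t-x_0$, and \eqref{mv} gives
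\begin{equation}\label{close}
\|X_t-x_t\|\le C\ep.
\end{equation}

\section{Main Results}
Fix $L_1>0$. For an integer $n\ge0$ and $0<\gamma\le1$, let $\Theta_{n,\gamma}(L)$ consist of the $n$ times differentiable functions $\theta$ on $[0,T]$ such that
$$|\theta(t)|\le L,\qquad|\theta^{(n)}(t)-\theta^{(n)}(s)|\le L_1|t-s|^\gamma.$$
Write $\Theta_n(L)=\Theta_{n,1}(L)$. Exponents $\gamma<1$ are needed only in Section 4. The kernel $G$ is a bounded Borel function vanishing outside $[A,B]$, where $A<0<B$. Its moments $\mu_j=\int u^jG(u)\,du$ will be subject to the conditions
\vsp
\NI$(A_2)$ $\mu_0=1$;

\NI$(A_3)$ $\mu_1=\dots=\mu_k=0$, where $k\ge1$ is a given integer.
\vsp
\NI For a bandwidth $\vp=\vp_\ep\to0$, the estimator is
\begin{equation}\label{est}
\hat J(t)=\frac1\vp\int_0^TG\Big(\frac{s-t}\vp\Big)dX_s.
\end{equation}
It is denoted by $\hat\theta_tX_t$ in Prakasa Rao (2024a), whose numbering of the theorems we keep. Fix $0<a\le b<T$.
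\vsp
\NI{\bf Theorem 2.1:} {\it If $(A_2)$ holds and $\ep^2/\vp\to0$ (in particular, if $\ep/\vp\to0$), then}
$$\lim_{\ep\to0}\ \sup_{\theta\in\Theta_0(L)}\ \sup_{a\le t\le b}E|\hat J(t)-J(t)|^2=0.$$

\NI{\bf Theorem 2.2:} {\it If $(A_2)$ and $(A_3)$ hold and $\vp=\ep^{1/(k+2)}$, then}
$$\limsup_{\ep\to0}\ \sup_{\theta\in\Theta_{k+1}(L)}\ \sup_{a\le t\le b}\ep^{-\frac{2(k+1)}{k+2}}E|\hat J(t)-J(t)|^2<\infty.$$

For the limit law, put $m(t)=\mu_{k+1}J^{(k+1)}(t)/(k+1)!$ and
$$U_\ep(t)=\ep^{-\frac{2k+3}{2k+4}}\big(\hat J(t)-J(t)-\vp^{k+1}m(t)\big),\qquad
\xi_\ep(t)=\frac1{\sqrt\vp}\int_0^TG\Big(\frac{s-t}\vp\Big)\sigma_s\,dW_s.$$
Let $\sigma_t^0=\sigma(t,x_t,Y_t)$, a bounded process by $(C1)$, and let $\nu(t)=E(\sigma_t^0)^2$.
\vsp
\NI{\bf Theorem 2.3:} {\it Under the assumptions of Theorem 2.2, let $\theta\in\Theta_{k+1}(L)$ and $t\in[a,b]$.

\NI(a) We have $\|U_\ep(t)-\xi_\ep(t)\|\le C\sqrt\vp$. Thus $U_\ep(t)$ has the same asymptotic distribution as $\xi_\ep(t)$.

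\NI(b) We have $E\xi_\ep(t)=0$ and $E\sigma_t^2\to\nu(t)$. Moreover,
$$\Var\xi_\ep(t)\to\nu(t)\int G^2(u)\,du$$
at every Lebesgue point $t$ of $\nu$, hence almost everywhere and wherever $\nu$ is continuous.

\NI(c) For almost every $t$, and for every $t$ if $\sigma$ is continuous, $U_\ep(t)$ converges in law to $\sigma_t^0Z$, where $Z$ is $N(0,\int G^2du)$ and independent of $\sigma_t^0$.}
\vsp
\NI{\bf Remarks 2.1:} Theorem 2.2 is the original statement. For Theorem 2.1, Prakasa Rao (2024a) describes $\Theta_0(L)$ both by a bound alone and as the case $k=0$ of the Lipschitz classes. His proof uses the second meaning, as we do, and the theorem is false with the first. In the printed form of Theorem 2.3, the factor $\vp^{k+1}$ is missing from the centring, the integral $\xi_\ep$ carries $\vp^{-1}$ in place of $\vp^{-1/2}$, and no $t$ is excluded. The Appendix shows that each of our corrections is necessary. Part (c) goes beyond the original theorem, whose proof does not show that a limit law exists.

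\section{Proofs of Theorems}
Let $\ep$ be so small that $\vp\le1$ and $[a+A\vp,\,b+B\vp]\subset[0,T]$. For $t\in[a,b]$, apply Lemma 1.1 to $g(s)=\vp^{-1}G((s-t)/\vp)$. Since $\int|g|\,ds=\int|G|\,du$ and $\int g^2ds=\vp^{-1}\int G^2du$, we obtain $|p|\le C$ and
\begin{align}
\hat J(t)-J(t)&=\beta(t)+\frac\ep{\sqrt\vp}\,\xi_\ep(t)+\ep\int_0^Tp\,\sigma_s\,dW_s,\label{err}\\
E|\hat J(t)-J(t)|^2&=\beta^2(t)+O(\ep^2/\vp),\label{risk}
\end{align}
where $\beta(t)=\int G(u)J(t+\vp u)\,du-J(t)$ is non-random. To expand $\beta$ uniformly in $\theta$ we need the following fact from calculus, which is used without proof in Prakasa Rao (2024a). Its first step is a crude Landau--Kolmogorov inequality.
\vsp
\NI{\bf Lemma 3.1:} {\it For $\theta\in\Theta_{n,\gamma}(L)$, we have $|J^{(j)}|\le C$ for $j\le n$, and $|J^{(n)}(t)-J^{(n)}(s)|\le C|t-s|^\gamma$.}
\vsp
\NI{\bf Proof:} The Taylor polynomial $Q$ of degree $n$ of $\theta$ at $t$ satisfies $|Q|\le L+L_1T^{n+\gamma}$ on $[0,T]$. Differentiation is a bounded operator on the finite-dimensional space of polynomials of degree at most $n$. Hence $|\theta^{(j)}(t)|=|Q^{(j)}(t)|\le C$ for $j\le n$. Starting from $|x_t|\le|x_0|e^{LT}$, the formula
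$$x^{(j+1)}=J^{(j)}=\sum_{i=0}^j\binom ji\theta^{(i)}x^{(j-i)},\qquad0\le j\le n,$$
bounds $x',\dots,x^{(n+1)}$ in turn. For $j=n$, each factor on the right is bounded, and it either equals $\theta^{(n)}$ or has a bounded derivative. This gives the H\"older bound. \hfill$\Box$
\vsp
By Lemma 3.1, Taylor's formula and $(A_2)$, uniformly over $\Theta_{n,\gamma}(L)$,
\begin{equation}\label{bias}
\beta(t)=\sum_{j=1}^n\frac{\mu_jJ^{(j)}(t)}{j!}\,\vp^j+O(\vp^{n+\gamma}).
\end{equation}

\NI{\bf Proof of Theorem 2.1:} Take $n=0$ and $\gamma=1$ in \eqref{bias}. By \eqref{risk}, the risk is $O(\vp^2+\ep^2/\vp)$. \hfill$\Box$
\vsp
\NI{\bf Proof of Theorem 2.2:} Take $n=k+1$ and $\gamma=1$ in \eqref{bias}. By $(A_3)$,
\begin{equation}\label{bias2}
\beta(t)=\vp^{k+1}m(t)+O(\vp^{k+2}),\qquad|m(t)|\le C.
\end{equation}
As $\ep^2/\vp=\vp^{2k+3}$, the risk \eqref{risk} equals $\vp^{2k+2}\big(m^2(t)+O(\vp)\big)$, and $\vp^{2k+2}=\ep^{2(k+1)/(k+2)}$. \hfill$\Box$
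\vsp
\NI{\bf Proof of Theorem 2.3:} (a) Divide \eqref{err} by $\ep/\sqrt\vp=\vp^{k+3/2}=\ep^{(2k+3)/(2k+4)}$ and use \eqref{bias2}. This gives
$$U_\ep(t)-\xi_\ep(t)=\sqrt\vp\,\Big(O(1)+\int_0^Tp\,\sigma_s\,dW_s\Big).$$
The integral is bounded in $L^2(P)$, because $|p|\le C$ and $E\sigma_s^2\le C$.
\vsp
(b) Let $D_s=|X_s-x_s|$ and $N\ge1+\max_s|x_s|$. By $(C1)$, $|\sigma_s-\sigma_s^0|\le C(1+D_s)$ with $C$ independent of $N$. By $(C2)$, $|\sigma_s-\sigma_s^0|\le K_ND_s$ when $D_s\le1$ and $|Y_s|\le N$. Hence, in all cases,
$$|\sigma_s-\sigma_s^0|\le(K_N+2C)D_s+2C\,I\big(\max_{r\le T}|Y_r|>N\big).$$
Using \eqref{close}, let $\ep\to0$ and then $N\to\infty$ to get
\begin{equation}\label{vol}
\sup_{s\le T}\|\sigma_s-\sigma_s^0\|\to0.
\end{equation}
Thus $E\sigma_s^2\to\nu(s)$ uniformly in $s$. The It\^o integral $\xi_\ep(t)$ has mean zero and variance
$$\int G^2(u)\,E\sigma^2_{t+\vp u}\,du=\int G^2(u)\,\nu(t+\vp u)\,du+o(1).$$
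Since $G$ is bounded and has compact support, this tends to $\nu(t)\int G^2du$ at the Lebesgue points of $\nu$.
\vsp
(c) We freeze the volatility at the start of the window, as is customary in high frequency statistics (cf.\ Jacod and Protter (2012)). Suppose that
\begin{equation}\label{leb}
\lim_{h\downarrow0}E\,\frac1h\int_{t-h}^{t+h}|\sigma_s^0-\sigma_t^0|^2ds=0.
\end{equation}
By bounded convergence this holds at every $t$ if $\sigma$ is continuous. In general it holds at almost every $t$: apply Lebesgue's differentiation theorem to each path of the bounded process $\sigma^0$, and then Fubini's theorem and bounded convergence. Put
$$\eta_\ep=E[\sigma_t^0\mid\mathcal F_{t+A\vp}],\qquad Z_\ep=\frac1{\sqrt\vp}\int_{t+A\vp}^{t+B\vp}G\Big(\frac{s-t}\vp\Big)dW_s.$$
The variable $Z_\ep$ is $N(0,\int G^2du)$ and is independent of $\eta_\ep$. As $Y$ is continuous, $\sigma_t^0$ is $\mathcal F_{t-}$-measurable, so $\|\eta_\ep-\sigma_t^0\|\to0$ by martingale convergence. Hence $\eta_\ep Z_\ep\to\sigma_t^0Z$ in law. By the It\^o isometry, \eqref{vol} and \eqref{leb},
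$$\|\xi_\ep(t)-\eta_\ep Z_\ep\|^2=\int G^2(u)\,\|\sigma_{t+\vp u}-\eta_\ep\|^2du\to0.$$
Together with (a), this proves (c). \hfill$\Box$
\vsp
\NI{\bf Remarks 3.1:} The proof of Theorem 2.2 shows that the normalized risk tends to $m^2(t)$ uniformly. With $\vp=\ep^{2/(2k+3)}$, the relations \eqref{risk} and \eqref{bias2} give the smaller risk $O(\ep^{4(k+1)/(2k+3)})$. This is the rate stated in Prakasa Rao (2024b) for a related model.

\section{Estimation of the Multiplier $\theta(.)$}
After his main results, Prakasa Rao (2024a, Theorem 4.1) states that a second estimator attains the risk $O(\ep^{4\rho/(2\rho-1)})$ for $\theta(t)$ over $\Theta_{k,\gamma}(L)$, where $\rho=k+\gamma$. That statement is false (see the Appendix). The usual nonparametric rate, with $2\rho+1$ in place of $2\rho-1$, follows from Section 3. Let $\theta^*(t)$ be the point of $[-L,L]$ nearest to $\hat J(t)/X_t$, with $\theta^*(t)=0$ if $X_t=0$. Then $|\theta^*(t)-\theta(t)|\,|X_t|\le|\hat J(t)-\theta(t)X_t|$ and $|\theta^*(t)-\theta(t)|\le2L$. Therefore
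$$|\theta^*(t)-\theta(t)|\,|x_t|\le|\hat J(t)-J(t)|+3L\,|X_t-x_t|.$$
Under $(A_2)$ and $(A_3)$, the right side has second moment $O(\vp^{2\rho}+\ep^2/\vp)$, by \eqref{close}, \eqref{risk} and \eqref{bias} with $n=k$. Since $|x_t|\ge|x_0|e^{-LT}$, we have proved the following.
\vsp
\NI{\bf Theorem 4.1:} {\it If $x_0\ne0$, the conditions $(A_2)$ and $(A_3)$ hold, and $\vp=\ep^{2/(2\rho+1)}$, then}
$$\limsup_{\ep\to0}\ \sup_{\theta\in\Theta_{k,\gamma}(L)}\ \sup_{a\le t\le b}\ep^{-\frac{4\rho}{2\rho+1}}E|\theta^*(t)-\theta(t)|^2<\infty.$$
\vsp
\centerline{\bf Appendix}
\vsp
The examples below account for our departures from the printed statements of Prakasa Rao (2024a). They are not used in the proofs. Fix $t\in[a,b]$.
\vsp
\NI(i) {\it A bound on $\theta$ is not enough in Theorem 2.1.} Let $x_0\ne0$. Take a smooth $\theta$ with $0\le\theta\le L$ and $\theta(t)=L$, vanishing outside $[t-\delta,t+\delta]$. As $\delta\to0$ with $\ep$ fixed, \eqref{mv} gives $E\hat J(t)\to0$, while $J(t)\to Lx_0$. The supremum of the risk over all $\theta$ bounded by $L$ is thus at least $L^2x_0^2$ for every $\ep$.
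\vsp
\NI(ii) {\it The powers of $\vp$ in Theorem 2.3.} Centring by $m(t)$ instead of $\vp^{k+1}m(t)$ shifts the $L^2$-bounded variable $U_\ep(t)$ by $\vp^{-k-3/2}(\vp^{k+1}-1)m(t)$. This diverges whenever $m(t)\ne0$, for instance if $\theta\equiv L$ and $x_0\mu_{k+1}\ne0$. For $\sigma\equiv1$, the integral normalized by $\vp^{-1}$ is normal with variance $\vp^{-1}\int G^2du$, so it has no limit law.
\vsp
\NI(iii) {\it The exceptional points in Theorem 2.3.} Let $\sigma(s,x,y)=1$ for $s\ne t$ and $\sigma(t,x,y)=0$. All the original hypotheses hold and $E\sigma_t^2=\nu(t)=0$. Yet $\xi_\ep(t)$ is $N(0,\int G^2du)$ for all small $\ep$.
\vsp
\NI(iv) {\it The exponent in the original Theorem 4.1.} There $x_0>0$, and the estimator is $\tilde\theta(t)=I(A_T)\,\vp^{-1}\int_0^TG((t-s)/\vp)\,dV_s$, where $A_s=\{\inf_{r\le s}X_r\ge\frac12x_0e^{-Ls}\}$ and
$$dV_s=I(A_s)\big(\theta(s)\,ds+2\ep x_0^{-1}e^{LT}\sigma_s\,dW_s\big).$$
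Take $\theta\equiv0$ and $\sigma\equiv1$, so that $X=x_0+\ep W$. All the indicators equal one on the event $H_\ep=\{\inf_{s\le T}X_s\ge x_0/2\}$, and $P(H_\ep)\to1$. On this event $\tilde\theta(t)=c_0\,\ep\vp^{-1/2}\zeta_\ep$, with a constant $c_0>0$ and a standard normal variable $\zeta_\ep$. Since $E[\zeta_\ep^2I(H_\ep)]\to1$, the risk is at least $(c_0^2+o(1))\,\ep^2/\vp$. It is not even $O(\ep^2)$, whereas $4\rho/(2\rho-1)>2$.
\vsp
\NI{\bf References:}
\begin{description}
\item Jacod, J. and Protter, P. (2012) {\it Discretization of Processes}, Springer, Heidelberg.
\item Kalman, R.E. and Bucy, R.S. (1961) New results in linear filtering and prediction theory, {\it J. Basic Eng.}, {\bf 83}, 95-108.
\item Khasminskii, R. (2012) {\it Stochastic Stability of Differential Equations}, Second edition, Springer, Heidelberg.
\item Khlifa, M.B.H., Mishura, Y., Ralchenko, K., Shevchenko, G. and Zili, M. (2018) Stochastic differential equations with generalized stochastic volatility and statistical estimators, {\it Theor. Probability and Math. Statist.}, {\bf 96}, 1-13.
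\item Kutoyants, Y. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Lindquist, A. (1972) A theorem on duality between estimation and control for linear stochastic systems with time delay, {\it J. Math. Anal. Appl.}, {\bf 37}, 516-536.
\item Prakasa Rao, B.L.S. (2024a) Nonparametric estimation of linear multiplier for SDEs driven by generalized stochastic volatility, arXiv:2412.00005.
\item Prakasa Rao, B.L.S. (2024b) Nonparametric estimation of trend for stochastic differential equations driven by multiplicative stochastic volatility, arXiv:2411.06865.
\item Prakasa Rao, B.L.S. (2024c) Nonparametric estimation of linear multiplier in stochastic differential equations driven by general Gaussian processes, {\it J. Nonparametric Stat.}, {\bf 36}, 981-993.
\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.
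\end{description}
\end{document}
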